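# Sharp Bounds on the Size of Approximate Human Models for Humans with a Fixed Hidden Type

Claude

*Autonomous unpublished manuscript*

**Abstract**—An artificial intelligence (AI) platform that advises a human can plan with an approximate human model (AHM), a recursively updated state that predicts the human's next action to within $\varepsilon$ after every history. Dave, Bang, and Malikopoulos bounded the resulting optimality gap by a multiple of $\varepsilon$. We determine how many states this accuracy costs when the human has one of $n$ fixed hidden types and takes each of $m$ actions with positive probability. For every such human, small $\varepsilon$, and long horizon $T$, models that keep integer scores are optimal up to constant factors in size and accuracy. For almost every such human and fixed small $\varepsilon$, the smallest AHM has $T^{2d-d^2/k+o(1)}$ states, where $k=m^2$ and $d=\min\{n-1,k\}$. Consequently, the bound $O((T^2/\varepsilon)^{n-1})$, which holds for every human with $n$ internal states, has the best exponents that depend on $n$ alone. For a class of problems without system dynamics, we prove a corresponding lower bound for all deterministic strategies that are nearly optimal after every history.

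**Index Terms**—Cyber-physical-human systems, human model, finite memory, lower bounds, Diophantine approximation.

## I. Introduction

A driver following a navigation system and an operator receiving maintenance advice are both free to ignore what they are told. The AI platform must anticipate their responses. These depend on traits, such as willingness to follow advice, that the platform can only infer from past behavior. A platform that plans with a finite model must therefore decide what to remember about that behavior.

Adherence-aware decision processes describe the human by a probability of following advice [2], [3]. Dave, Bang, and Malikopoulos [1] allow a general hidden internal state. Building on approximate information states [4], they introduce the AHM and bound the optimality gap by a multiple of its prediction error. How model error turns into value error is well understood; see [5] for a tight bound in Markov decision processes. Their framework leaves open how small the error can be for a model of a given size. Size matters because the AHM's states become part of the planner's state space.

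Existing results do not answer this question for persistent traits. For hidden Markov models with strictly positive transitions, Feng and Meng [6] obtain accuracy after every history with $O(\varepsilon^{-(n-1)})$ states, independently of the horizon. Their filter forgets its rounding errors, which fails when the hidden state is fixed. Kutay, Eryilmaz, and Shroff [7] bound the loss of a finite controller through the information it needs at individual times. Finite-memory hypothesis testing [8], [9] does concern a fixed hidden state, but its criterion is the probability of a wrong decision.

The closest technical predecessor is Wang's lower bound for deterministic approximate counting [10], which builds on [11]. It treats the estimation of all letter counts with error proportional to the stream length. We use his box labels and potential function, in a lattice basis chosen so that they apply to arbitrary real linear forms at any accuracy. The conclusion resembles the reductions from streaming algorithms to linear sketches [12]–[14], which concern streams with deletions.

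For humans with a fixed type and positive response probabilities, this letter contributes (1) a characterization of the smallest AHM up to constant factors in size and accuracy (Theorem 1), and (2) its exact growth exponent for almost every such human (Theorem 2). This exponent is generally fractional: it equals $7/4$ for two types and two actions. We then (3) identify the best exponents valid for all humans with $n$ internal states (Theorem 3), and (4) extend the lower bound, in a class of problems without system dynamics, to deterministic strategies that are nearly optimal after every history (Theorem 4).

Section II states the problem, and Section III proves the results. Section IV works out an example with two adherence levels. Section V discusses the scope of the bounds.

## II. Problem Formulation

We use the setting of [1]. The system has a finite state space $\mathcal X$ and obeys
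$$X_{t+1}=f(X_t,U_t^{\rm h},W_t),\qquad Y_t=o(X_t,Z_t),\qquad t=0,\dots,T.$$
The disturbances are finite valued, mutually independent, independent of $X_0$, and identically distributed over time. Given the history $H_t=(Y_{0:t},U^{\rm h}_{0:t-1},U^{\rm ai}_{0:t-1})$, the platform recommends $U_t^{\rm ai}\in\mathcal U$, where $\mathcal U$ has $m\ge2$ elements. The reward is $r(X_t,U_t^{\rm h})$, discounted by $\gamma\in(0,1)$.

The human has an internal state $S_t\in\{1,\dots,n\}$, where $n\ge2$ and $S_0\sim b_0$. In state $i$, the human implements $U_t^{\rm h}=u$ with probability $p_i(u\mid U_t^{\rm ai})$. The next internal state has law $\mathsf K(\cdot\mid S_t,U_t^{\rm ai},Y_{t+1})$. The human's randomness is independent of the system's. Randomized responses also appear in the example of [1]. They can be put in the deterministic form of [1] by appending a freshly drawn response function to the internal state, which we do not count in $n$.

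**Definition 1.** An *$\varepsilon$-AHM* consists of a set $\hat{\mathcal S}$, an initial state $\hat S_0$ determined by $Y_0$, a deterministic update
$$\hat S_{t+1}=\hat\psi(\hat S_t,U_t^{\rm ai},U_t^{\rm h},Y_{t+1}),$$
and a predictor $\hat\mu$ satisfying the total variation bound
$$\delta^{\rm TV}\big(\mathsf P(U_t^{\rm h}\mid h_t,u^{\rm ai}),\ \hat\mu(\cdot\mid\hat s_t,u^{\rm ai})\big)\le\varepsilon. \tag{1}$$
The bound must hold for all $t\le T$, all $u^{\rm ai}$, and all histories $h_t$ that are feasible, meaning that they have positive probability under some strategy. In a *clocked* AHM, $\hat\psi$ and $\hat\mu$ may also depend on $t$.

**Remark 1.** The update in [1, Definition 1] does not receive $U_t^{\rm h}$, although the model in that paper's example does. We allow it because the action is evidence about the internal state. Our lower bounds therefore also apply to the narrower definition. Our upper bounds apply to it whenever $Y_{t+1}$ determines $U_t^{\rm h}$.

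**Problem 1.** Determine the least number of states $N(T,\varepsilon)$ of an $\varepsilon$-AHM, and the least number $N^{\rm c}(T,\varepsilon)$ for a clocked one.

Except in Theorem 3, we impose the following assumption.

**Assumption 1.** The human has a fixed type, $S_t=S_0$. All probabilities $b_0(i)$ and $p_i(u\mid u^{\rm ai})$ are positive, and the tables $p_1,\dots,p_n$ are distinct.

Assumption 1 describes a noisy user drawn from a known population. Types with identical tables can always be merged.

## III. The Size of an Approximate Human Model

Subsection III-A reduces finite-state tracking of linear forms to integer scores. Subsection III-B applies this reduction to AHMs, Subsection III-C computes the exponents, and Subsection III-D treats arbitrary strategies. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\#$ for cardinality. Positive constants $c,C$ may change between occurrences and never depend on $T$ or $\varepsilon$.

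### A. Reduction to integer scores

In this subsection, $k\ge1$ is arbitrary. Let $Q_T=\{0,\dots,T\}^k$. For a real matrix $A$ with $k$ columns, define
$$\Phi_A(T,\varepsilon):=\min\Big\{\#(MQ_T):\ |Ax|\le\frac{\varepsilon}{T}|x|\ \text{ for all }x\in\ker M\Big\}. \tag{2}$$
The minimum is over integer matrices $M$ with $k$ columns, and kernels are taken in $\mathbb R^k$. We regard $Mx$ as a list of integer scores for a vector of counts $x$. The constraint makes counts with equal scores have nearly equal images under $A$.

If $M$ is constant on a nonempty set $F\subset\mathbb Z^k\cap[-L,L]^k$, then
$$\#(MQ_T)\le (T+2L+1)^k/\#F. \tag{3}$$
Indeed, translates $x+F$ with different values of $Mx$ are disjoint, and they lie in $[-L,T+L]^k$ for $x\in Q_T$.

We first construct a basis that separates the directions a machine must remember from those it may discard.

**Lemma 1.** *For every $k$ and $\eta>0$ there is $C=C(k,\eta)$ with the following property. Let $\|\cdot\|\ge|\cdot|$ be an inner-product norm on $\mathbb R^k$ with unit ball $B$. There are linearly independent $v_1,\dots,v_k\in\mathbb Z^k$, with coordinates defined by $x=\sum_i\xi_i(x)v_i$, and a set $I\subseteq\{1,\dots,k\}$ such that:*

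*a) $\operatorname{vol}(B)\prod_i\|v_i\|\le C$ and $D:=|\det(v_1,\dots,v_k)|\le C$;*

*b) $|v_i|\,|\xi_i(x)|\le\eta\|x\|$ for all $i\in I$ and $x\in\mathbb R^k$;*

*c) $\|x\|\le C|x|$ whenever $\xi_i(x)=0$ for all $i\in I$.*

*Proof.* Let $P_0$ be a $k\times k$ matrix of operator norm at most one. Put $E_i=\operatorname{span}(e_1,\dots,e_i)$, and let $I$ contain the indices at which $\dim(E_i\cap\ker P_0)$ increases. For $i\in I$, choose $u_i^0\in E_i\cap\ker P_0$ with $i$th coordinate one. For $i\notin I$, put $u_i^0=e_i$. These vectors form a basis, and those indexed by $I$ span $\ker P_0$.

For some $c>0$, the following conditions on $P$ and an invertible matrix $U=(u_1,\dots,u_k)$ therefore hold at $P=P_0$, $u_i=u_i^0$:
$$|Pu_i|\,\|U^{-1}\|_{\rm op}<\eta\quad(i\in I),\qquad |Pu|>c|u|\quad\big(0\ne u\in\operatorname{span}\{u_i:i\notin I\}\big). \tag{4}$$
These conditions are open. For some $\rho>0$, they hold whenever $\|P-P_0\|_{\rm op}<\rho$ and $|u_i-u_i^0|<\rho$ for all $i$. By compactness, finitely many of these neighborhoods of matrices $P_0$ cover all matrices of norm at most one. Over this finite family, $1/c$, $\rho$, $1/\rho$, and $|u_i^0|$ are bounded in terms of $k$ and $\eta$.

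Let independent vectors $w_1,\dots,w_k\in\mathbb Z^k$ attain the successive minima $\lambda_1\le\dots\le\lambda_k$ of $\|\cdot\|$. Let the columns of $P$ be their Gram–Schmidt orthonormalization in that norm. Then $|Pu|\le\|Pu\|=|u|$, so $P$ belongs to one of our neighborhoods. We use the data of that neighborhood.

Put $s_i=k\lambda_i/\rho$. The vector $s_iPu_i^0$ is a real combination of $w_1,\dots,w_i$. Rounding its coefficients gives $v_i\in\mathbb Z^k$ with
$$\|v_i-s_iPu_i^0\|\le k\lambda_i/2<\rho s_i.$$
Thus (4) holds for $u_i=P^{-1}v_i/s_i$. Since $|v_i|=s_i|Pu_i|$ and $\xi_i(x)=(U^{-1}P^{-1}x)_i/s_i$, its two inequalities give b) and c).

Finally, $\|v_i\|\le C\lambda_i$. Minkowski's second theorem [16] gives $\operatorname{vol}(B)\prod_i\lambda_i\le2^k$. Hadamard's inequality gives $D\le|\det P|\prod_i\|v_i\|$, and $|\det P|$ is a constant multiple of $\operatorname{vol}(B)$. This proves a). ∎

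We associate with this basis the matrix $M$ whose rows are $D\xi_i$, $i\in I$, taking $M=0$ if $I$ is empty. It has integer entries by Cramer's rule, and c) holds on its kernel.

Now consider a deterministic machine that starts in a fixed state and reads letters from $\{0,e_1,\dots,e_k\}$. Its transitions may depend on time.

**Lemma 2.** *Let $\varepsilon>0$, $L\ge1$, and let the machine have $N$ states. Suppose that $|A(x-x')|\le\varepsilon$ whenever two words of equal length at most $L$, with sums $x$ and $x'$, reach the same state. Then, for all $T\ge L$,*
$$\Phi_A(T,C\varepsilon T/L)\le C(T/L)^kN,$$
*where $C$ depends only on $k$.*

*Proof.* Apply Lemma 1 with
$$\|x\|^2=|x|^2+(L/\varepsilon)^2|Ax|^2,\qquad \eta=\frac1{8(k+1)^4}.$$
By c), the associated matrix $M$ satisfies $|Ax|\le C(\varepsilon/L)|x|$ on its kernel. It remains to bound $\#(MQ_T)$.

*1) Boxes.* For a state $s$ reachable at time $t\le L$, let $\xi_i^-(t,s)$ and $\xi_i^+(t,s)$ be the least and greatest values of $\xi_i$ on the sums of words reaching it at that time. Two such sums satisfy $|x-x'|^2\le2L^2$, and hence $\|x-x'\|\le2L$. By b),
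$$|v_i|\big(\xi_i^+(t,s)-\xi_i^-(t,s)\big)\le2\eta L,\qquad i\in I. \tag{5}$$
Let $\mathcal B(t,s)$ be the set of $x\in\mathbb Z^k$ with $\xi_i^-(t,s)\le\xi_i(x)\le\xi_i^+(t,s)$ for all $i\in I$.

*2) A monotone potential.* For $\omega=(\omega_0,x)\in\mathbb Z_{\ge0}^{k+1}$ with $t=\omega_0+|x|_1\le L$, define
$$G(\omega)=\max_{s:\,x\in\mathcal B(t,s)}\ \sum_{i\in I}|v_i|\big(\xi_i^+(t,s)-\xi_i(x)\big).$$
This is a weighted form of the potential in [10]. Some box contains $x$, because $x$ is the sum of a word of length $t$. By (5), $0\le G\le2k\eta L$. If the letter $e$ takes $s$ to $s'$ at time $t$, then
$$\xi_i^-(t+1,s')\le\xi_i^-(t,s)+\xi_i(e),\qquad \xi_i^+(t+1,s')\ge\xi_i^+(t,s)+\xi_i(e).$$
Hence $G$ is nondecreasing in each of its $k+1$ coordinates.

Let $J=\lfloor L/(k+1)\rfloor+1$, and draw $\omega$ uniformly from the cube $\{0,\dots,J-1\}^{k+1}$. Extend $G$ from this cube to $\mathbb Z^{k+1}$ by clipping each coordinate to $[0,J-1]$. Along any coordinate line, the increments of $G$ are nonnegative and sum to at most $2k\eta L$. Splitting an integer shift $w$ into unit steps gives
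$$\mathsf E|G(\omega-w)-G(\omega)|\le2k\eta L\,|w|_1/J. \tag{6}$$

*3) Most points lie near the lower faces of their box.* Fix a maximizing state $s$ for each $\omega$ in the cube. For $i\in I$, call $\omega$ *$i$-bad* if $\xi_i(x)\ge\xi_i^-(t,s)+1$. If such a point exists, (5) gives $|v_i|\le2\eta L$.

Let $\tilde v_i\in\mathbb Z^{k+1}$ be $v_i$ preceded by minus the sum of its entries. Subtracting $\tilde v_i$ preserves $t$, and $|\tilde v_i|_1\le2k|v_i|$. At an $i$-bad point, $x-v_i\in\mathcal B(t,s)$. Thus either $\omega-\tilde v_i$ leaves the cube, or
$$G(\omega-\tilde v_i)\ge G(\omega)+|v_i|.$$
The first event has probability at most $|\tilde v_i|_1/J\le4k\eta L/J$. By (6) and Markov's inequality, the second has probability at most $4k^2\eta L/J$. Since $L/J\le k+1$, the probability that $\omega$ is bad for some $i$ is at most $4k^2(k+1)^2\eta<1/2$.

*4) Counting.* At each remaining point, the integer $D\xi_i(x)$ lies in a half-open interval of length $D$ determined by $(t,s)$, for every $i\in I$. So $(t,s,Mx)$ takes at most $(k+1)JND^k$ values on these points. Some value is taken at least $J^k/(2(k+1)ND^k)$ times. The corresponding vectors $x$ are distinct, because $t$ is fixed. Applying (3) to them gives $\#(MQ_T)\le C(T/L)^kN$. ∎

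### B. Optimal models for a fixed type

Call a pair $a=(u^{\rm ai},u^{\rm h})$ an *event*, and from now on let $k=m^2$ be the number of events. View $p_i$ as a vector in $\mathbb R^k$, and let $\ell_i=\log p_i$ entrywise. Let $\nu_t\in\mathbb Z^k_{\ge0}$ count the events before time $t$.

The system's contribution to the likelihood of a history does not depend on the type. Thus, when $\nu_t=x$, the posterior and the true response probabilities are
$$b_i(x)=\frac{b_0(i)e^{\ell_i\cdot x}}{\sum_jb_0(j)e^{\ell_j\cdot x}},\qquad \mu_a(x)=\sum_ib_i(x)p_i(a). \tag{7}$$
We also use these formulas for real $x$.

Let $A$ have rows $\ell_i-\ell_n$, $i<n$. Obtain $A'$ by subtracting the last column of $A$ from the others and then deleting it. If $x$ and $x'$ have the same total, then $A(x-x')$ equals $A'$ applied to the first $k-1$ coordinates of $x-x'$.

Very different values of $Ax$ can give almost the same prediction, because the posterior saturates. The next two lemmas show that a common continuation exposes the difference.

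**Lemma 3.** *There is a constant $\kappa\ge1$ with the following property. Let $L\ge1$, and let $x,x'\in\mathbb Z_{\ge0}^k$ have totals at most $L$. There are distinct types $i,j$ and $z\in\mathbb Z_{\ge0}^k$, with $|z|_1\le\kappa L$, such that the segment*
$$x(\tau)=\tfrac12(x+x')+z+\tau(x'-x),\qquad|\tau|\le\tfrac12,$$
*satisfies*
$$(\ell_i-\ell_j)\cdot x(\tau)=\rho+\tau\Gamma,\qquad(\ell_i-\ell_l)\cdot x(\tau)\ge L\quad(l\ne i,j), \tag{8}$$
*where $|\rho|\le\kappa$ and $\Gamma\ge|A(x'-x)|/\kappa$.*

*Proof.* Join types $i$ and $j$ by an edge if some strictly positive vector $v$ satisfies $\ell_i\cdot v=\ell_j\cdot v>\ell_l\cdot v$ for all other $l$. We claim that this graph is connected.

By positivity of relative entropy, $i$ uniquely maximizes $\ell_l\cdot v$ over $l$ at $v=p_i$, and hence in a neighborhood of $p_i$. No three vectors $\ell_i$ are collinear, since the middle one could never be the unique maximizer. Triple ties therefore lie in finitely many subspaces of codimension two. Removing these leaves the positive orthant connected. For any partition of the types into two nonempty classes, the difference between the two classwise maxima takes both signs on this connected set. A zero of that difference gives an edge between the classes, proving the claim.

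Each row of $A$ is thus a sum of at most $n-1$ differences along edges. For some suitably oriented edge, $g=\ell_i-\ell_j$ satisfies
$$\Gamma:=g\cdot(x'-x)\ge|A(x'-x)|/n^2.$$
Let $v$ witness this edge, put $\bar x=(x+x')/2$, and round coordinatewise to define
$$z=\Big\lceil\Lambda Lv-\frac{g\cdot\bar x}{|g|^2}\,g\Big\rceil.$$
Then $|g\cdot(\bar x+z)|\le|g|_1$ and $|x(\tau)-\Lambda Lv|\le2L+\sqrt k$. A sufficiently large constant $\Lambda$ makes $z$ nonnegative and gives (8). There are finitely many edges, so one $\kappa$ serves for all. ∎

**Lemma 4.** *For all sufficiently large $L$, the vector $z$ of Lemma 3 satisfies*
$$\max_a|\mu_a(x'+z)-\mu_a(x+z)|\ge c\min\{1,|A(x'-x)|\}.$$

*Proof.* We may assume $\Gamma>0$. Choose $a$ with $p_i(a)\ne p_j(a)$. Differentiating (7) along the segment gives
$$\frac{d}{d\tau}\mu_a(x(\tau))=\sum_{l<l'}b_lb_{l'}\big(p_l(a)-p_{l'}(a)\big)(\ell_l-\ell_{l'})\cdot(x'-x).$$
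The term for the pair $\{i,j\}$ has constant sign. By (8), $b_ib_j\ge c$ when $|\tau|\le\frac12\min\{1,1/\Gamma\}$. The integral of this term therefore has magnitude at least $c\min\{1,\Gamma\}$.

Every other term contains a posterior probability of at most $Ce^{-L}$, and its last factor has magnitude at most $2\kappa\Gamma$. Since $\Gamma\le CL$, these terms contribute at most $CLe^{-L}\min\{1,\Gamma\}$. The result follows for large $L$. ∎

**Theorem 1.** *For every system and every human satisfying Assumption 1, there are $C,T_0,\varepsilon_0>0$ such that, for $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$C^{-1}\Phi_A(T,C\varepsilon)\le N(T,\varepsilon)\le\Phi_A(T,\varepsilon),$$
$$C^{-1}\Phi_{A'}(T,C\varepsilon)\le N^{\rm c}(T,\varepsilon)\le\Phi_{A'}(T,\varepsilon).$$
*The upper bounds are achieved by models whose state is an integer linear function of the event counts.*

*Proof.* For the upper bound, let $M$ attain (2) and set $\hat S_t=M\nu_t$. Each event updates the state by adding a column of $M$. At each reachable state, predict using (7) for one representative count vector of total at most $T$.

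Two such vectors with the same score satisfy $|A(x-x')|\le\sqrt2\,\varepsilon$. Hence the numbers $\delta_i=\ell_i\cdot(x'-x)$ differ pairwise by at most $2\varepsilon$. Along the segment from $x$ to $x'$, the posterior has derivative $b_i(\delta_i-\sum_jb_j\delta_j)$, whose $\ell_1$ norm is at most $2\varepsilon$. This proves (1). In the clocked case, apply the minimizing matrix for $A'$ to the first $k-1$ counts, and use representatives of total $t$ at time $t$.

For the lower bound, take an $\varepsilon$-AHM with $N$ states and put $L=\lfloor T/(\kappa+1)\rfloor$. Fix positive-probability values of $X_0$ and of the two disturbances, using the same disturbance values at every step. Every word of events now determines a feasible history. The pair $(X_t,\hat S_t)$ is a time-invariant machine with $N\,\#\mathcal X$ states. Identify the events with $e_1,\dots,e_k$, and add a letter $0$ that leaves the state unchanged.

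Suppose two words of length at most $L$, with sums $x$ and $x'$, reach the same state. Append to both one word with the counts $z$ from Lemma 3. After deleting the zeros, we obtain two histories of length at most $T$ with the same AHM state. By (1), their true predictions differ by at most $2\varepsilon$. For small $\varepsilon_0$, Lemma 4 gives $|A(x-x')|\le C\varepsilon$. Lemma 2 now gives the lower bound, since $T/L$ is bounded.

For a clocked AHM, identify the last event with the letter $0$ in dimension $k-1$, instead of adding a letter. The histories compared then have equal length, and the same argument applies to $A'$. ∎

**Remark 2.** Theorem 1 covers any deterministic finite-precision implementation of the recurrent encoder proposed in [1]. Under its hypotheses, an encoder with $N$ possible states and error $\varepsilon$ can be replaced by integer scores with at most $CN$ states and error $C\varepsilon$.

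### C. The exponent for almost every human

Call a matrix $A$ with $k$ columns and rank $d\ge1$ *extremal* if, for every $\eta>0$, there is $c>0$ such that
$$|Ax|\ge c|x|^{1-k/d-\eta}\qquad\text{for all }x\in\mathbb Z^k\setminus\{0\}. \tag{9}$$

**Lemma 5.** *If $A$ is extremal, then as $T\to\infty$, uniformly over positive $\varepsilon$ in any bounded interval,*
$$\Phi_A(T,\varepsilon)=T^{d+o(1)}\min\{T,(T/\varepsilon)^{d/k}\}^{k-d}.$$

*Proof.* Put $\theta=\varepsilon/T$ and $R=\theta^{-d/k}$. Let $\Lambda$ be the constant of Lemma 1 for $\eta=1/(2k)$, and set
$$\|x\|^2=|x|^2+(\Lambda/\theta)^2|Ax|^2.$$
For any $\eta>0$, every nonzero integer vector satisfies $\|x\|\ge c\,\theta^{-1/(k/d+\eta)}$. This is immediate if $|x|\ge\theta^{-1/(k/d+\eta)}$, and follows from (9) otherwise. Thus
$$\|x\|\ge R^{1-o(1)}\qquad(x\in\mathbb Z^k\setminus\{0\}). \tag{10}$$

For the lower bound, let $M$ satisfy the constraint in (2). Once $\theta$ is below the least positive singular value of $A$, the kernel of $M$ meets the row space of $A$ only at zero. Hence $\dim\ker M\le k-d$. On this kernel, $\|x\|\le(1+\Lambda)|x|$. By (10), distinct integer points with equal scores are at Euclidean distance at least $R^{1-o(1)}$. Volume packing shows that each score is shared by at most $C(1+T/R^{1-o(1)})^{k-d}$ points of $Q_T$. Dividing $(T+1)^k$ by this number gives the bound.

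For the upper bound, the identity matrix suffices if $R\ge T$. Otherwise, apply Lemma 1 with $\eta=1/(2k)$. By c), the associated matrix $M$ satisfies the constraint in (2). The unit ball has volume of order $\theta^d=R^{-k}$. Therefore a) and (10) give $R':=\max_i|v_i|\le R^{1+o(1)}$.

We also have $\#I\le d$. Otherwise, some nonzero $x\in\ker A$ would lie in the span of the $v_i$ with $i\in I$, and b) would give
$$\|x\|=|x|\le\sum_{i\in I}|v_i|\,|\xi_i(x)|\le\|x\|/2.$$
So $\ker M$ contains $k-d$ of the vectors $v_i$. Their combinations with coefficients in $\{0,\dots,\lfloor T/R'\rfloor\}$ give at least $(T/R')^{k-d}$ points of $[-kT,kT]^k$. By (3),
$$\#(MQ_T)\le CT^d(R')^{k-d}\le T^{d+o(1)}R^{k-d}.\qquad∎$$

The entries of our likelihood matrix are constrained because probabilities sum to one. To establish extremality, we use the following theorem of Aka, Breuillard, Rosenzweig, and de Saxcé [15, Theorem 3.1].

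> Let $1\le d<k$, and let $\mathcal M$ be a connected real-analytic submanifold of the $d\times k$ real matrices. Suppose that, for every nonzero subspace $V\subseteq\mathbb R^k$, some $A\in\mathcal M$ satisfies $\dim AV\ge(d/k)\dim V$. Then almost every $A\in\mathcal M$ satisfies (9) for every $\eta>0$.

**Theorem 2.** *Fix $n,m\ge2$, and put $k=m^2$ and $d=\min\{n-1,k\}$. For Lebesgue-almost every choice of tables $(p_1,\dots,p_n)$ of a fixed-type human, every positive prior, and every system,*
$$N(T,\varepsilon)=T^{d+o(1)}\min\{T,(T/\varepsilon)^{d/k}\}^{k-d}$$
*as $T\to\infty$, uniformly for $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in Theorem 1. In particular, for each fixed such $\varepsilon$,*
$$N(T,\varepsilon)=T^{\,2d-d^2/k+o(1)}.$$
*The same formulas hold for $N^{\rm c}$ with $k$ replaced by $m^2-1$, also in the definition of $d$.*

*Proof.* Almost every choice of tables satisfies Assumption 1. By Theorem 1 and Lemma 5, it suffices to show that $A$ is almost surely extremal of rank $d$.

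Fix a positive table $p_n$. As $p$ ranges over positive tables, the vectors $\log p-\ell_n$ span $\mathbb R^k$. To see this, suppose $w$ is orthogonal to all of them. Let one entry $p(a)$ tend to zero while the others stay bounded away from zero. This forces $w(a)=0$.

The rows of $A$ range independently over this spanning set. For any subspace $V$, they can therefore be chosen so that $\dim AV=\min\{n-1,\dim V\}$. In particular, some $d\times d$ minor is a nonzero analytic function of the tables, so $A$ has rank $d$ almost surely.

If $d=k$, then (9) is immediate. If $d<k$, the map $(p_1,\dots,p_{n-1})\mapsto A$ is an analytic embedding of a connected manifold. The quoted theorem applies because $\min\{d,\dim V\}\ge(d/k)\dim V$. Fubini's theorem over $p_n$ finishes this case.

The rows of $A'$ are the images of those of $A$ under a linear surjection onto $\mathbb R^{k-1}$, so they too range independently over a spanning set. Each row determines its table up to a common factor, which normalization fixes analytically. The same argument therefore applies to $A'$. ∎

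**Remark 3.** For fixed $\varepsilon$, recording $A\nu_t$ to accuracy $\varepsilon$ takes only $O(T^d)$ labels. Histories with the same label have predictions within $O(\varepsilon)$ after every common continuation. The additional factor $T^{d(1-d/k)}$ is the cost of updating the label recursively.

**Remark 4.** Theorem 2 determines the smallest $\varepsilon$ that can be inserted into the guarantee of [1, Theorem 2] under a size budget. For almost every human with two types and two actions, the best AHM with $T^\sigma$ states, where $7/4<\sigma<4$, has error $T^{(7-4\sigma)/3+o(1)}$.

We next allow the internal state to change. The upper bound below uses logarithmic rounding of the filter, a standard device also used in [6]. Theorem 2 shows that its exponents are optimal.

**Theorem 3.** *For every system and every human with $n$ internal states, without Assumption 1, there is $C$ such that*
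$$N(T,\varepsilon)\le C(T^2/\varepsilon)^{n-1}\qquad(T\ge1,\ 0<\varepsilon\le1).$$
*Conversely, let $\zeta\ge0$ and $\sigma<(2+\zeta)(n-1)$. For a sufficiently large action set, there are a human with $n$ internal states and $\varepsilon_0>0$ such that $N(T,\varepsilon_0T^{-\zeta})\ge T^\sigma$ for all large $T$.*

*Proof.* The posterior is proportional to $\tilde b_t$, where $\tilde b_0=b_0$ and
$$\tilde b_{t+1}(j)=\sum_i\tilde b_t(i)\,p_i(U_t^{\rm h}\mid U_t^{\rm ai})\,\mathsf K(j\mid i,U_t^{\rm ai},Y_{t+1}).$$
Let $\beta\in(0,1)$ be a lower bound on the positive entries of $b_0$ and the positive coefficients of this recursion. The positive entries of $\tilde b_t$ lie in $[\beta^{t+1},1]$.

Put $\theta=\varepsilon/(T+1)$. Run the same recursion on a stored vector $\hat s_t$. Initially and after each update, rescale its largest entry to one and round each positive entry down to a power of $e^{-\theta}$. Since the coefficients are nonnegative, induction gives scalars $c_t\ge1$ with
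$$e^{-(t+1)\theta}c_t\tilde b_t\le\hat s_t\le c_t\tilde b_t.$$
The normalized stored vector is therefore at least $e^{-\varepsilon}$ times the posterior, entrywise. This gives (1). One stored entry equals one, and every other entry is zero or at least $e^{-\varepsilon}\beta^{T+1}$. Each of the other entries thus has $O(T^2/\varepsilon)$ possible values, which proves the upper bound.

For large $m$ and $\varepsilon=\varepsilon_0T^{-\zeta}$, Theorem 2 gives the exponent $d+(1+\zeta)d(1-d/m^2)$, with $d=n-1$. This tends to $(2+\zeta)(n-1)$ as $m\to\infty$. ∎

### D. Arbitrary recommendation strategies

The information-state bounds underlying [1, Theorem 2] hold after every history [4]. We now ask whether a platform could obtain such a guarantee with less memory by dispensing with prediction.

Consider a system with one state and constant output, so that the reward is $r(U_t^{\rm h})$. Suppose that each type $i$ has a unique recommendation $u_i^*$ maximizing its expected one-step reward, and that these recommendations are distinct. Let $\Delta>0$ be the smallest gap between the best and second-best recommendations of a type. These conditions define a nonempty open set of tables when $n\le m$ and $r$ is nonconstant.

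A finite-memory strategy updates its memory from the last event and chooses a recommendation from its memory. Both maps are deterministic and may depend on time. Call it *uniformly $\delta$-optimal* if, after every history, its expected remaining reward, discounted from the current time, is within $\delta$ of the optimum. This includes histories containing recommendations it would not have made. Let $N^{\rm s}(T,\delta)$ be the least number of memory states of such a strategy.

**Theorem 4.** *In this setting, impose Assumption 1 and fix $\gamma\in(0,1)$ and $0<\delta<\Delta$. There is $C$ such that, for all large $T$,*
$$C^{-1}\Phi_{A'}(T,C)\le N^{\rm s}(T,\delta)\le\Phi_{A'}(T,1/C).$$
*Consequently, for almost every such human,*
$$N^{\rm s}(T,\delta)=T^{\,2(n-1)-(n-1)^2/(m^2-1)+o(1)},$$
*and planning with a clocked AHM attains this exponent.*

*Proof.* Let $\bar r=\max r-\min r$. For the upper bound, take the clocked $\varepsilon$-AHM of Theorem 1. Dynamic programming gives a strategy based on $(t,\hat S_t)$ that is optimal for the model. Starting from any history and under any strategy, the real and modeled responses can be coupled to agree for $j+1$ steps with probability at least $1-(j+1)\varepsilon$. The two values therefore differ by at most
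$$\sum_{j\ge0}\gamma^j(j+1)\varepsilon\bar r=\varepsilon\bar r/(1-\gamma)^2.$$
The model-optimal strategy loses at most twice this amount, so a small constant $\varepsilon$ suffices.

For the lower bound, suppose type $i$ has posterior probability at least $1-\chi$. A strategy that now recommends anything other than $u_i^*$ loses at least
$$(1-\chi)\Delta-\chi\bar r/(1-\gamma)$$
relative to always recommending $u_i^*$. Fix $\chi>0$ for which this exceeds $\delta$.

Put $L=\lfloor T/(\kappa+1)\rfloor$. Suppose two histories of equal length at most $L$, with counts $x,x'$, reach the same memory state. Append the continuation of Lemma 3. By (8), type $i$ after $x'+z$ and type $j$ after $x+z$ each have posterior probability at least $1-C(e^{-\Gamma/2}+e^{-L})$. The strategy makes the same recommendation after both histories, whereas $u_i^*\ne u_j^*$. For large $T$, this bounds $\Gamma$, and hence $|A(x-x')|$, by a constant.

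Lemma 2 applied to $A'$ gives the lower bound. The exponent follows from Lemma 5 and the extremality of $A'$ established for Theorem 2. ∎

## IV. Numerical Example

Consider two actions and a human who follows each recommendation with a fixed unknown probability, either $\pi_1$ or $\pi_2$, where $1>\pi_1>\pi_2>0$. Following advice raises the log-likelihood ratio by $\lambda_+$, and deviating lowers it by $\lambda_-$, where
$$\lambda_+=\log\frac{\pi_1}{\pi_2},\qquad\lambda_-=\log\frac{1-\pi_2}{1-\pi_1},\qquad\alpha:=\frac{\lambda_-}{\lambda_+}.$$
These symmetric tables form a null set, so we use Theorem 1 directly. Let $q_\alpha(\theta)$ be the least denominator of a fraction within $\theta$ of $\alpha$. For large $T$ and small $\varepsilon$,
$$cT\min\{T,q_\alpha(C\varepsilon/T)\}\le N(T,\varepsilon)\le CT\min\{T,q_\alpha(c\varepsilon/T)\}. \tag{11}$$

For the upper bound, take a reduced fraction $p/q$ within $c\varepsilon/T$ of $\alpha$. Award $q$ points for following advice and subtract $p$ points for deviating. There are at most $(p+q)T+1$ scores. Equal scores correspond to counts differing by $j(p,q)$, with $|j|\le T/(p+q)$. Their log-likelihood ratios differ by at most
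$$\Big\lfloor\frac{T}{p+q}\Big\rfloor\,|p\lambda_+-q\lambda_-|, \tag{12}$$
which is at most $\varepsilon$ for small $c$. Alternatively, exact counts use $O(T^2)$ states.

For the lower bound, restrict a matrix attaining $\Phi_A(T,C\varepsilon)$ to one adherence event and one deviation event. Rank zero is impossible for large $T$, and rank two gives $(T+1)^2$ scores. In rank one, the kernel is generated by a primitive integer vector $(p,q)$. The constraint in (2) lets us take $p,q>0$ and forces $|\alpha-p/q|\le C\varepsilon/T$. Each score is shared by at most $1+T/q$ count vectors, which proves (11).

For fixed small $\varepsilon$, the size therefore depends on the arithmetic of $\alpha$:

1. If $\alpha$ is rational, then $N(T,\varepsilon)=\Theta(T)$.
2. If $\alpha$ is badly approximable, as the golden ratio is, then $q_\alpha(\theta)=\Theta(\theta^{-1/2})$ and $N(T,\varepsilon)=\Theta(T^{3/2})$.
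3. If $\alpha$ is a Liouville number, then $\log N(T,\varepsilon)/\log T$ has lower limit $1$ and upper limit $2$.

For the third case, take fractions with $\theta=|\alpha-p/q|\to0$ and $q=\theta^{-o(1)}$. Then $q_\alpha(\theta)\le q$. Any fraction $p'/q'$ within $\theta/2$ of $\alpha$ satisfies $1/(qq')\le3\theta/2$, so $q_\alpha(\theta/2)\ge2/(3q\theta)$. Now apply (11) with $T$ a small or a large constant multiple of $1/\theta$.

As a concrete instance, let $\pi_1=3/4$, $\pi_2=1/2$, and $T=1000$, so that $\alpha\approx1.7095$. The predicted adherence probability is $1/16$-Lipschitz in the log-likelihood ratio. Predicting the midpoint of its range at each score gives error at most (12) divided by $32$.

| Model | States, at most | Error after any history, at most |
|---|---:|---:|
| Score $+7$ or $-12$ | 19,001 | $2.3\times10^{-2}$ |
| Score $+31$ or $-53$ | 84,001 | $7.2\times10^{-4}$ |
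| Exact counts | 501,501 | $0$ |

## V. Concluding Remarks

For a human with a fixed hidden type and positive response probabilities, the trade-off between the size and the accuracy of an AHM is a problem of rational approximation. Integer scores solve it up to constant factors, and its exponent is the same for almost every such human.

The lower bounds use two features of the AHM definition: deterministic updates, and accuracy after every feasible history, however unlikely. They do not apply to a guarantee on expected reward from time zero alone. For a fixed discount factor and tolerance, truncating the history already gives such a guarantee with memory independent of $T$. Obtaining substantially smaller models thus requires relaxing the definition. Determining the exponent of an individual human whose internal state changes remains open.
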